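# A restart rule with optimal exponent for commuting asymptotically nonexpansive mappings in superreflexive spaces, and the cost of hierarchical variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a deterministic algorithm for finitely many commuting asymptotically nonexpansive self-mappings of a convex subset of a superreflexive Banach space. If the initial point has a bounded orbit, then after $N$ evaluations all fixed-point residuals are at most $N^{-1+o(1)}$. The algorithm does not know the asymptotic constants $\theta_n$, which may tend to zero arbitrarily slowly. The exponent $1$ cannot be improved in any infinite-dimensional space. For uniformly convex spaces the proof uses only classical results. For other superreflexive spaces it uses the fixed point theorem for reflexive spaces in a 2026 preprint of OpenAI. The constants are not explicit.

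We then consider the hierarchical variational inequality for $I-f$, with $f$ a contraction, over the fixed points of one asymptotically nonexpansive mapping in an infinite-dimensional Hilbert space. Let $\nu(\theta)$ be the first index with $\theta_n\le\theta$. For normalized data and a known nonincreasing sequence $\{\theta_n\}$, the worst-case cost of residual $\varepsilon$ and small upper-level gap $\delta\ge\varepsilon$ is $\nu(\delta^2)/\delta+1/\varepsilon$. This holds up to constants (also inside $\nu$), a factor $\log(1/\delta)$, and an arbitrarily small power of $1/\varepsilon$.

*2020 Mathematics Subject Classification.* 47H09; 47H10; 47J20; 47J25; 46B08.

*Keywords.* Asymptotically nonexpansive mapping, common fixed point problem, superreflexive space, hierarchical variational inequality, evaluation complexity.

## 1. Introduction

Let $C$ be a nonempty convex subset of a real Banach space $X$. Following Goebel and Kirk [12], a mapping $S:C\to C$ is *asymptotically nonexpansive* if, for some sequence $0\le\theta_n\to0$,
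$$\|S^nx-S^ny\|\le(1+\theta_n)\|x-y\|\qquad(x,y\in C,\ n\ge1).$$
Its fixed point set is denoted by $\mathrm{Fix}(S)$. When $X$ is a Hilbert space and $f$ is a contraction, the hierarchical variational inequality (HVI) over a closed convex set $\Omega$ asks for
$$x^*\in\Omega\quad\text{such that}\quad\langle x^*-f(x^*),x^*-p\rangle\le0\quad\forall p\in\Omega.\tag{1}$$

Continuing work of Cai, Shehu and Iyiola [5], Ceng and Yin [6] solved (1) when $\Omega$ is the intersection of $\mathrm{Fix}(S)$ with the solution sets of several other problems. Their upper-level operator is $\rho F-f$. It has the form used in (1), since their assumptions make $f+I-\rho F$ a contraction. Their iteration contains the steps
$$\begin{cases}w_n=\beta_nf(x_n)+\gamma_nx_n+((1-\gamma_n)I-\beta_n\rho F)q_n,\\ x_{n+1}=(1-\lambda_n)w_n+\lambda_nS^nz_n,\end{cases}$$
where $q_n$ involves an inertial step and $z_n$ comes from a subgradient extragradient step. They proved strong convergence, without a rate, under conditions that include
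$$\theta_n/\beta_n\to0,\qquad S^nx_n-S^{n+1}x_n\to0.\tag{2}$$

Inertia is meant to accelerate such a scheme, yet (2) prevents the weights $\beta_n$ from decreasing as fast as $\theta_n$. This raises two questions. Does a slowly decaying $\theta_n$ really make the fixed point constraint hard to satisfy? If not, does it make the upper level hard?

For one nonexpansive mapping, Halpern's iteration has residual $O(1/N)$ [16, 21], and this order is optimal [20]. For a mapping with Lipschitz constant above $1$, the general bounds in [2, 8] stop at a positive residual. The explicit bounds for asymptotically nonexpansive mappings in uniformly convex spaces in [14, 15] assume $\sum\theta_n<\infty$. The recent papers [18, 23] determine when uniformly Lipschitzian mappings in Hilbert space have fixed points, a question of existence rather than cost. Separate feasibility and optimality rates for HVIs with a monotone lower level appear, for example, in [10].

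We answer both questions.

* **The constraint.** Theorem 3.7 gives residual $O(N^{-\alpha})$ for every $\alpha<1$, with no condition on the decay of $\theta_n$. It covers finitely many commuting mappings with a bounded orbit in any superreflexive space. Outside the uniformly convex case it relies on [19]. We know of no published bound of this strength even for two commuting nonexpansive mappings in $L^p$, $p\ne2$. Theorem 3.12 shows that the exponent is optimal.
* **The upper level.** For $\Omega=\mathrm{Fix}(S)$ in a Hilbert space, Theorems 3.10 and 3.13 give nearly matching bounds for (1). The upper level pays for the slow decay of $\theta_n$, and its cost is added to that of the constraint.

The main step is to apply a fixed point theorem to paths instead of points. Orbits of $S$ are fixed points of the operator $c\mapsto Sc(\cdot-1)$. Starting from a slowly moving path, we find an approximate fixed point of this operator that still moves slowly. It yields a point with a slowly moving orbit, and we restart on a shorter time scale.

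The operator on paths is a nonlinear form of Howland's evolution semigroup [13]. Wiśnicki [24] used ultrapowers and Bruck's theorem [4] to obtain fixed points of asymptotically nonexpansive mappings. Extracting uniform finite bounds from ultraproducts is a familiar device [1]. Anchored Cesàro means, used at the upper level, go back to Shimizu and Takahashi [22]. Our lower bounds adapt the usual chain and random hiding constructions [20, 25].

Section 2 lists the tools that we quote. Section 3 contains the algorithms and both kinds of bounds. Section 4 works out two decay rates and returns to the setting of [6].

## 2. Preliminaries

An algorithm is given $C$ and a point $x_0\in C$. It may apply the mappings to points of $C$ chosen in the light of earlier answers. One application to one point is one *evaluation*, so computing $S^nx$ takes $n$ evaluations. Other operations are not counted. Our algorithms only form convex combinations and compare norms or sums of norms.

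A set has the *fixed point property* (FPP) if each of its nonexpansive self-mappings has a fixed point.

**Lemma 2.1.** *Let $K$ be a nonempty bounded closed convex subset of a reflexive real Banach space $Z$.*

(i) ([3]) *If $Z$ is uniformly convex, then $K$ has the FPP.*

(ii) ([19]) *$K$ has the FPP without any further assumption on $Z$.*

(iii) ([4]) *If every nonempty closed convex subset of $K$ has the FPP, then every commuting family of nonexpansive self-mappings of $K$ has a common fixed point.*

Part (ii) is quoted from a preprint. It is needed below only when $X$ is not uniformly convex.

**Lemma 2.2** ([7, 11]). *A Banach space is superreflexive if and only if it has an equivalent uniformly convex norm. If $X$ is uniformly convex, so is $\ell_2(X)$.*

Thus $\ell_2(X)$ is superreflexive when $X$ is. Ultrapowers of superreflexive spaces are reflexive, and ultrapowers of uniformly convex spaces are uniformly convex.

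**Lemma 2.3** ([9]). *Let $X$ be infinite-dimensional, $D\ge1$ an integer and $q\in(0,1)$. Some $D$-dimensional subspace of $X$ carries a Euclidean norm $|\cdot|$ with $|u|\le\|u\|\le q^{-1}|u|$.*

**Lemma 2.4** ([12, 17]). *Let $S$ be an asymptotically nonexpansive self-mapping of a closed convex subset of a Hilbert space. Then $\mathrm{Fix}(S)$ is closed and convex. If $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$, then $Sx=x$.*

## 3. Main Results

We first treat the constraint, under the following assumption.

**(H1)** $X$ is superreflexive, $C\subset X$ is nonempty and convex, and $S_1,\dots,S_d:C\to C$ commute.

Let $\mathbb N=\{0,1,\dots\}$. For $t\in\mathbb N^d$ put $S^t=S_1^{t_1}\cdots S_d^{t_d}$. Inequalities in $\mathbb N^d$ are coordinatewise, $e_1,\dots,e_d$ are the unit vectors, and $\mathbf 1=(1,\dots,1)$. Define
$$\mathrm{res}(z)=\max_l\|z-S_lz\|,$$
$$\omega_m(z)=\sup\{\|S^{t+ie_l}z-S^tz\|:\ t\in\mathbb N^d,\ 1\le l\le d,\ 0\le i\le m\}.$$
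Then $\mathrm{res}(z)\le\omega_m(z)$ for $m\ge1$.

For $k\ge1$ and an integer $\nu\ge1$, the family satisfies **condition $L(k,\nu)$** if $S^t$ is $k$-Lipschitz whenever every nonzero coordinate of $t$ is at least $\nu$. If each $S_l$ is asymptotically nonexpansive, then for every $k>1$ this condition holds for some $\nu$.

The first lemma is a finite form of the common fixed point theorem. It allows an arbitrarily large family of mappings, but only a bounded number of them are used.

**Lemma 3.1.** *Let $Y$ be superreflexive and $\eta>0$. There is an integer $r\ge1$ with the following property.*

*Let $D\subset Y$ be convex, and let $\{V_u\}_{u\in U}$ be commuting $(1+1/r)$-Lipschitz self-mappings of $D$ with a common fixed point $p$. Let $a_0\in D$ satisfy $\|a_0-p\|\le\rho$, and let $\gamma:D\to U$ be any function. Put*
$$P_0=\{a_0\},\qquad P_{i+1}=\Big\{\tfrac{a+b}2,\ V_{\gamma(b)}a:\ a,b\in P_i\Big\}.\tag{3}$$
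*Then $\|V_{\gamma(a)}a-a\|\le\eta\rho$ for some $a\in P_r$.*

*For given $\eta$, one value of $r$ serves for all Hilbert spaces.*

*Proof.* Suppose there is a counterexample for every $r$. In each of them $\rho>0$, so after a translation and a dilation we may assume $p=0$ and $\rho=1$.

Consider the formal expressions built from the symbol $a_0$ by the two binary operations in (3). An expression $w$ of depth $i$ has a value $w_r$ in the $r$th counterexample, and $\|w_r\|\le(1+1/r)^i$. The sets in (3) increase, so $w_r\in P_r$ when $r\ge i$. Hence
$$\|V_{\gamma(w_r)}w_r-w_r\|>\eta\qquad(r\ge i),\tag{4}$$
where $V$ and $\gamma$ belong to the $r$th counterexample.

Fix a free ultrafilter $\mathcal U$. Let $\tilde w$ be the class of $(w_r)$ in the ultrapower $Y_{\mathcal U}$, and let $K$ be the closure of the set of all $\tilde w$. It lies in the unit ball and is closed under midpoints, so it is convex.

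For each expression $b$, the formula
$$\tilde V_b\tilde a=(V_{\gamma(b_r)}a_r)_{\mathcal U}$$
defines a nonexpansive self-mapping of the set of all $\tilde a$. It extends to $K$ by continuity, and these extensions commute. By Lemma 2.1 they have a common fixed point $y\in K$.

Choose $w$ with $\|\tilde w-y\|<\eta/2$. Then $\|\tilde V_w\tilde w-\tilde w\|<\eta$, contradicting (4).

For the last assertion, let the Hilbert space vary with $r$. An ultraproduct of Hilbert spaces is a Hilbert space, so the same argument applies. □

**Algorithm 3.2** (one stage, denoted $z'=\mathcal R_{M,r}(z,m)$).

**Initialization.** Take integers $M,r\ge1$, a positive multiple $m$ of $2M$, and $z\in C$. Put $h=m/M$ and $L=4r+4$, and let
$$Q=\{0,\dots,Lh-1\}^d,\qquad G=\{hj:\ j\in\{2r,\dots,L-3\}^d\},$$
$$U=\{ge_l:\ h\le g<2h,\ 1\le l\le d\}.$$
A *path* is a function $c:Q\to C$.

*Step 1.* Interpolate the orbit of $z$ on the grid of mesh $m$:
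$$c_0(t)=\sum_{j\in\mathbb N^d}\Big(\prod_{l=1}^d\big(1-|t_l/m-j_l|\big)_+\Big)S^{mj}z.$$

*Step 2.* For $u\in\mathbb N^d$ and a path $c$, define
$$(V_uc)(t)=\begin{cases}S^uc(t-u),&t\ge u,\\ S^tz,&\text{otherwise.}\end{cases}$$
Let $\gamma(c)$ be the first $u\in U$, in a fixed ordering, that maximizes $\sum_{t\in G}\|S^uc(t)-c(t)\|$.

*Step 3.* Form $P_r$ by (3), starting from $a_0=c_0$. Store paths as formal expressions, and compute a value $c(t)$ only when it is needed.

*Step 4.* Among the points $c(t)$ with $c\in P_r$ and $t\in G$, choose $y$ minimizing
$$\Lambda(y)=\sum_{u\in U}\|S^uy-y\|.$$
Return $z'=S^{3h\mathbf 1}y$.

**Lemma 3.3.** *Algorithm 3.2 uses at most $Bm$ evaluations, where $B$ depends only on $d,M,r$.*

*Proof.* A value $c_0(t)$ is a convex combination of at most $2^d$ points $S^{mj}z$, each costing at most $d(L+1)m$ evaluations.

Suppose $\gamma$ is known on $P_i$, and one value of any path in $P_i$ costs at most $b_im$. Then one value of a path in $P_{i+1}$ costs at most $(2b_i+2+dL)m$.

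Computing $\gamma(c)$ and the numbers $\Lambda(c(t))$, $t\in G$, requires the $|G|$ values $c(t)$. It also requires $d$ orbit segments of length less than $2h$ from each of them. Finally, $|G|$ and the number of expressions of depth at most $r$ depend only on $d$ and $r$. □

The next lemma is the central estimate. The time scale is divided by $2M$, and the oscillation is divided by $M$ up to a factor independent of $M$.

**Lemma 3.4.** *Given $X,d,M$, there is $r\ge1$ such that the following holds. Assume (H1) and $L(1+1/r,\nu)$. If $m/M\ge\nu$ and $\sigma=\omega_m(z)<\infty$, then $z'=\mathcal R_{M,r}(z,m)$ satisfies*
$$\omega_{m/(2M)}(z')\le\frac{128d^2}{M}\,\sigma,\qquad\|z'-z\|\le d(4r+10)\sigma.\tag{5}$$

*Proof.* Take $r$ from Lemma 3.1 with $Y=\ell_2(X)$ and $\eta=2^{-d}/M$. Put $k=1+1/r$ and $\beta=\sigma/M=h\sigma/m$. Note that $k\le2$ and $k^r\le3$.

*Step 1. The paths in $P_r$ move slowly away from the lower boundary of $Q$.* Let $p(t)=S^tz$. The definition of $c_0$ gives
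$$\|c_0(t)-p(t)\|\le d\sigma,\qquad\|c_0(t+e_l)-c_0(t)\|\le\sigma/m.$$
For the first bound, each $mj$ with positive weight differs from $t$ by less than $m$ in every coordinate. For the second, the difference is $1/m$ times a convex combination of vectors $S^{mj+me_l}z-S^{mj}z$.

For $u\in U$, the mapping $S^u$ is $k$-Lipschitz and $u\le2h\mathbf 1$. By induction on $i$, every $c\in P_i$ therefore satisfies
$$\|c(t)-p(t)\|\le k^id\sigma\qquad(t\in Q),\tag{6}$$
$$\|c(t+e_l)-c(t)\|\le k^i\sigma/m\qquad(t\ge2ih\mathbf 1,\ t+e_l\in Q).\tag{7}$$

*Step 2. Some path in $P_r$ is nearly fixed by its selected operator.* Give $X^Q$ the norm
$$\|c\|_Q=\Big(|Q|^{-1}\sum_{t\in Q}\|c(t)\|^2\Big)^{1/2}.$$
This space is isometric to a subspace of $\ell_2(X)$, and the paths form a convex subset of it.

The definition of $V_u$ gives $V_uV_w=V_{u+w}$ and $V_up=p$. For $u\in U$, the operator $V_u$ is $k$-Lipschitz. Apply Lemma 3.1 with $\rho=d\sigma$. It yields $c\in P_r$ such that, with $u=\gamma(c)$,
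$$\|V_uc-c\|_Q\le2^{-d}d\beta.\tag{8}$$

*Step 3. Some value of this path has small mean displacement.* Let $t\in G$ and $s\in t+\{0,\dots,h-1\}^d$. Then $t\ge2rh\mathbf 1$ and $s+u\in Q$. By (7),
$$\|c(s)-c(t)\|\le3d\beta,\qquad\|c(s+u)-c(s)\|\le6\beta.$$
Since $S^uc(s)=(V_uc)(s+u)$, it follows that
$$\|S^uc(t)-c(t)\|\le15d\beta+\|(V_uc)(s+u)-c(s+u)\|.$$
As $t$ and $s$ vary, the points $s+u$ are distinct, and there are $|G|h^d=2^{-d}|Q|$ of them. Averaging and using (8), we get
$$\frac1{|G|}\sum_{t\in G}\|S^uc(t)-c(t)\|\le16d\beta.\tag{9}$$
The choice $u=\gamma(c)$ maximizes the left side. Thus (9) holds for all $u\in U$. Summing over the $dh$ elements of $U$ shows that the selected point $y$ satisfies
$$\Lambda(y)\le16d^2h\beta.$$

*Step 4. We prove (5).* Fix $l$ and $0\le i\le h/2$. Then
$$\sum_{g=h}^{3h/2-1}\big(\|S_l^gy-y\|+\|S_l^{g+i}y-y\|\big)\le2\Lambda(y).$$
Hence some $g$ in this range satisfies
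$$\|S_l^{g+i}y-S_l^gy\|\le4\Lambda(y)/h\le64d^2\beta.$$
For any $t\in\mathbb N^d$, all coordinates of $t+3h\mathbf 1-ge_l$ are at least $h\ge\nu$. Applying the corresponding $k$-Lipschitz mapping gives
$$\|S^{t+ie_l}z'-S^tz'\|\le128d^2\beta.$$
This is the first estimate in (5).

Finally, $y$ is the value of a path in $P_r$ at some $t\in G$. By (6), $\|z'-S^{t+3h\mathbf 1}z\|\le6d\sigma$. Every coordinate of $t+3h\mathbf 1$ is at most $Lm$, so $\|S^{t+3h\mathbf 1}z-z\|\le dL\sigma$. Adding these bounds gives the second estimate. □

**Algorithm 3.5** (restart rule). A *run* with parameters $M,r$, initial point $z_0$ and length $m_0=(2M)^J$ computes
$$m_{j+1}=\frac{m_j}{2M},\qquad z_{j+1}=\mathcal R_{M,r}(z_j,m_j)\qquad(0\le j<J).$$

*Step 1.* Compute and record $\mathrm{res}(x_0)$.

*Step 2.* Enumerate all pairs $(M,r)$ of positive integers. The process associated with $(M,r)$ performs the runs from $x_0$ with $J=1,2,\dots$ in turn, recording the residual of every $z_j$.

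*Step 3.* Interleave the processes. The $i$th process receives those subsequent evaluations whose serial numbers are odd multiples of $2^{i-1}$.

*Step 4.* After $N$ evaluations, let $x_N$ be a point with the least recorded residual, or $x_0$ if none has been recorded.

This rule uses no Lipschitz constant and no geometric constant of $X$.

**Lemma 3.6.** *Given $X,d$ and $\alpha\in(0,1)$, there are $M,r,K_0$ with the following properties. A run with parameters $M,r$, including its residuals, costs at most $K_0m_0$ evaluations. Assume (H1), $L(1+1/r,\nu)$, $m_0\ge\nu$ and $\sigma=\omega_{m_0}(z_0)<\infty$. If $j$ is the last index with $m_j\ge\nu$, then*
$$\mathrm{res}(z_j)\le K_0\sigma(\nu/m_0)^\alpha,\qquad\|z_j-z_0\|\le K_0\sigma.\tag{10}$$
*For Hilbert spaces, $M,r,K_0$ depend only on $d$ and $\alpha$.*

*Proof.* Choose $M$ so large that $128d^2/M\le(2M)^{-\alpha}$, and take $r$ from Lemma 3.4. The cost bound follows from Lemma 3.3, since the $m_i$ decrease geometrically.

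For $i<j$ we have $m_i/M=2m_{i+1}\ge\nu$, so Lemma 3.4 applies. By induction,
$$\omega_{m_i}(z_i)\le\sigma(2M)^{-\alpha i}=\sigma(m_i/m_0)^\alpha\qquad(i\le j).$$
Since $m_j<2M\nu$, this proves the first bound in (10). The second follows by summing
$$\|z_{i+1}-z_i\|\le d(4r+10)\sigma(2M)^{-\alpha i}.\qquad□$$

**Theorem 3.7.** *Let $X$ be superreflexive, $d\ge1$ and $\alpha\in(0,1)$. There are $k>1$ and $K$, depending only on $X,d,\alpha$, with the following property. If (H1) and $L(k,\nu)$ hold and the orbit $\{S^tx_0:t\in\mathbb N^d\}$ has finite diameter $R$, then Algorithm 3.5 satisfies*
$$\max_l\|x_N-S_lx_N\|\le KR\Big(\frac\nu N\Big)^\alpha\qquad(N\ge1).\tag{11}$$
*In particular, for commuting asymptotically nonexpansive mappings with a bounded orbit, this one algorithm has residual $O(N^{-\alpha})$ for every $\alpha<1$.*

*Proof.* Take $M,r,K_0$ from Lemma 3.6 and put $k=1+1/r$. We always have $\mathrm{res}(x_N)\le\mathrm{res}(x_0)\le R$.

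The runs of the process $(M,r)$ up to length $m_0$ cost at most $2K_0m_0$ in total. This process receives a fixed positive proportion of the evaluations. Hence there is $K_1$, depending only on $X,d,\alpha$, such that for $N\ge K_1$ it has completed a run of length $m_0\ge N/K_1$.

If $N\ge K_1\nu$, apply (10) to that run, noting that $\omega_{m_0}(x_0)\le R$. If $N<K_1\nu$, use $\mathrm{res}(x_N)\le R$. In both cases (11) follows.

For asymptotically nonexpansive mappings, each choice of $k>1$ admits some $\nu$. The algorithm depends on none of $\alpha,k,\nu$, which proves the last assertion. □

The orbit is bounded if $C$ is bounded, or if the mappings are asymptotically nonexpansive and have a common fixed point. Taking $\nu=1$ in (11) also covers uniformly Lipschitzian families whose constant is close enough to $1$.

We turn to the upper level. From now on $d=1$, and the upper bound assumes the following.

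**(H2)** $C$ is a closed convex subset of a real Hilbert space $H$. The mapping $S:C\to C$ is asymptotically nonexpansive with a given nonincreasing sequence $\{\theta_n\}$, and $f:C\to C$ is a $\kappa$-contraction.

**(H3)** $\|x_0-f(x_0)\|\le1$, and $\|x_0-p_0\|\le1$ for some $p_0\in\mathrm{Fix}(S)$.

Put $\nu(\theta)=\min\{n\ge1:\theta_n\le\theta\}$. A point $x\in C$ is an *$(\varepsilon,\delta)$-solution* if
$$\|x-Sx\|\le\varepsilon,\qquad\langle x-f(x),x-p\rangle\le\delta(1+\|x-p\|^2)\quad\forall p\in\mathrm{Fix}(S).\tag{12}$$

Such points converge strongly to the solution $x^*$ of (1), with $\Omega=\mathrm{Fix}(S)$, as $\varepsilon,\delta\to0$. Indeed, taking $p=x^*$ gives
$$(1-\kappa-\delta)\|x-x^*\|^2\le\delta+\langle f(x^*)-x^*,x-x^*\rangle.$$
The points are therefore bounded. Their weak cluster points are fixed by Lemma 2.4, so the upper limit of the right side is nonpositive.

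The next lemma bounds the oscillation of an orbit linearly in the residual of its Cesàro mean.

**Lemma 3.8.** *Under (H2), suppose $S^j$ is $k$-Lipschitz for $j\ge\nu$, where $k\ge1$ and $k^2\le1.1$. Let $m\ge100\nu$ and*
$$A=\frac1{m+1}\sum_{j=\nu}^{\nu+m}S^j.$$
*For every $y\in C$, the point $z=S^{2\nu}y$ satisfies*
$$\|z-y\|\le8\|y-Ay\|,\qquad\omega_m(z)\le24\|y-Ay\|.$$

*Proof.* All averages below are over $j\in\{\nu,\dots,\nu+m\}$. Put
$$y_j=S^jy,\qquad\tau=\|y-Ay\|,\qquad E=\operatorname{avg}\|y_j-y\|^2.$$
Let $D=\max_j\|y_j-y\|$, attained at $j=i$, and put $Z=\operatorname{avg}\|y_i-y_j\|^2$. The variance identity gives
$$Z=\|y_i-Ay\|^2+E-\tau^2\ge D^2-2\tau D+E.$$

If $|i-j|\ge\nu$, then $|i-j|$ lies in the averaging range and $\|y_i-y_j\|\le k\|y_{|i-j|}-y\|$. Each value of $|i-j|$ occurs at most twice. The remaining indices make up at most $1/50$ of the range, and for them $\|y_i-y_j\|\le2D$. Therefore
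$$Z\le k^2\min\{D^2,2E\}+0.08D^2\le k^2(D^2/2+E)+0.08D^2.$$
Since $E\le D^2$, the two estimates give $D^2-2\tau D\le0.73D^2$. Thus $D\le8\tau$, and in particular $\|z-y\|\le8\tau$.

For $s\ge0$ and $0\le g\le m$,
$$\|S^{s+g}z-S^sz\|\le k\|y_{\nu+g}-y_\nu\|\le2kD\le24\tau.\qquad□$$

**Algorithm 3.9.** **Initialization.** Fix $\alpha\in(0,1)$, and take $M,r,K_0$ from Lemma 3.6 for Hilbert spaces and $d=1$. For a small constant $c>0$ put
$$\lambda=1-\kappa,\qquad t=c\delta,\qquad\nu=\nu(t^2),\qquad\nu_0=\nu(c^2).$$
Let $m$ be the least power of $2M$ that is at least $\max\{100\nu,\ \nu_0(\delta/\varepsilon)^{1/\alpha}\}$. Define $A$ as in Lemma 3.8.

*Step 1.* Starting from $x_0$, apply $W=tf+(1-t)A$ exactly $\lceil\frac2{\lambda t}\log\frac7{\lambda t}\rceil$ times. Call the result $y$.

*Step 2.* Perform the run of length $m$ from $z_0=S^{2\nu}y$. Return $x=z_j$, where $j$ is the last index with $m_j\ge\nu_0$.

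**Theorem 3.10.** *For $\kappa\in[0,1)$ and $\alpha\in(0,1)$ there are $c,K>0$, depending only on $\kappa,\alpha$, with the following property. Under (H2) and (H3), for $0<\varepsilon\le\delta\le1/2$, Algorithm 3.9 returns an $(\varepsilon,\delta)$-solution using at most*
$$K\left(\frac{\nu(c^2\delta^2)}{\delta}\log\frac1\delta+\nu(c^2)\,\varepsilon^{-1/\alpha}\right)\tag{13}$$
*evaluations of $S$ and $f$.*

*Proof.* We first require $c\le\min\{\lambda/2,\,1/5,\,r^{-1/2}\}$. The constants $K_1,K_2$ below do not depend on $c$.

*Step 1. The anchored equation.* The mapping $A$ is $(1+t^2)$-Lipschitz and fixes $\mathrm{Fix}(S)$. Hence $W$ has Lipschitz constant at most $1-\lambda t/2$. Let $w$ be its fixed point.

Since $\|Wp_0-p_0\|\le3t$, we have $\|w-p_0\|\le6/\lambda$. Consequently
$$\|w-x_0\|\le7/\lambda,\qquad\|w-f(w)\|\le15/\lambda,\qquad\|y-w\|\le t.$$
The identity $t(w-f(w))=(1-t)(Aw-w)$ gives $\|w-Aw\|\le19t/\lambda$. It also gives
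$$\langle w-f(w),w-p\rangle=\frac{1-t}t\langle Aw-w,w-p\rangle\le t\|w-p\|^2\qquad(p\in\mathrm{Fix}(S)).\tag{14}$$

*Step 2. The residual.* We have $\|y-Ay\|\le22t/\lambda$. Lemma 3.8 yields
$$\|z_0-y\|\le176t/\lambda,\qquad\omega_m(z_0)\le528t/\lambda.$$
Condition $L(1+1/r,\nu_0)$ holds, and $m\ge\nu_0$. By Lemma 3.6 and the choice of $m$,
$$\|x-Sx\|\le\frac{528K_0c}{\lambda}\,\varepsilon,\qquad\|x-w\|\le K_1t,$$
where $K_1$ depends only on $\kappa,\alpha$.

*Step 3. The upper-level gap.* The operator $I-f$ is $2$-Lipschitz. Using (14), for $p\in\mathrm{Fix}(S)$ we obtain
$$\langle x-f(x),x-p\rangle\le2K_1t\|x-p\|+\frac{15K_1t}\lambda+t\|w-p\|^2\le K_2t(1+\|x-p\|^2).$$
Decrease $c$ so that $528K_0c\le\lambda$ and $K_2c\le1$. Then (12) holds.

*Step 4. The cost.* One application of $W$ costs at most $3m$ evaluations. The total is therefore $O(m\delta^{-1}\log(1/\delta))$. Insert the definition of $m$, and use that $\delta^{1/\alpha-1}\log(1/\delta)$ is bounded. This gives (13). □

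Both lower bounds use one family of contractions. For $n\ge2$ put
$$q=1-\frac1n,\qquad c_n=\frac1{2\sqrt n},\qquad\tau=\frac{c_n}{10n}.$$
Let $E$ be a Euclidean space of dimension $D\ge n+4n^2\tau^{-2}$, with norm $|\cdot|$. Let $\Pi$ be the projection onto its unit ball. For distinct members $\xi_1,\dots,\xi_n$ of a fixed orthonormal basis, define
$$Tu=c_n\xi_1+q\sum_{l=1}^{n-1}\big(\langle\Pi u,\xi_l\rangle-\tau\big)_+\xi_{l+1}.\tag{15}$$

**Lemma 3.11.**

(a) *$T$ is a $q$-contraction and $|Tu|\le2$. Its fixed point is $u^*=\sum_lu_l\xi_l$, with $c_n/4\le u_l\le c_n$. In particular, $|u^*|\le1/2$.*

(b) *If $\langle\Pi u,\xi_n\rangle\le\tau$, then $|u-Tu|\ge1/(8n)$.*

(c) *Choose $(\xi_1,\dots,\xi_n)$ uniformly at random. Let a possibly randomized algorithm query $T$ at $u^1,\dots,u^N$ and return $u^{N+1}$, where $N+1\le n$. With probability at least $3/4$,*
$$\langle\Pi u^j,\xi_l\rangle\le\tau\qquad(1\le j\le N+1,\ j\le l\le n).\tag{16}$$
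*On this event, $Tu^j\in\operatorname{span}\{\xi_1,\dots,\xi_j\}$ for every $j\le N+1$.*

*Proof.* (a) The Lipschitz and range bounds are immediate. The recursion $u_1=c_n$, $u_{l+1}=q(u_l-\tau)_+$ defines a fixed point in the unit ball. It satisfies $c_n\ge u_l\ge q^{n-1}c_n-n\tau\ge c_n/4$, because $q^{n-1}\ge1/e$.

(b) If $|u|>1$, then $|u-Tu|\ge(1-q)|u-u^*|\ge1/(2n)$. Otherwise put $v_l=\langle u,\xi_l\rangle$ and $\rho_l=|\langle u-Tu,\xi_l\rangle|$. Then
$$v_1\ge c_n-\rho_1,\qquad v_{l+1}\ge qv_l-\tau-\rho_{l+1}.$$
Since $v_n\le\tau$, we get $\sum_l\rho_l\ge q^{n-1}c_n-n\tau\ge c_n/4$. The Cauchy–Schwarz inequality gives the claim.

(c) Simulate the algorithm, answering its $j$th query by (15) with the sum restricted to $l<j$. The $j$th simulated point depends only on $\xi_1,\dots,\xi_{j-1}$ and the internal randomness.

A vector in the unit ball has at most $\tau^{-2}$ coordinates exceeding $\tau$. Each later $\xi_l$ is conditionally uniform on at least $D-n$ basis vectors. So (16) fails in the simulation with probability at most $n^2\tau^{-2}/(D-n)\le1/4$. When (16) holds, the omitted terms vanish, and the simulated and actual computations agree. □

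**Theorem 3.12.** *Let $X$ be any infinite-dimensional Banach space and $N\ge1$. There is a subspace $C\subset X$ such that, for every possibly randomized algorithm using $N$ evaluations, some nonexpansive $T:C\to C$ has these properties. The orbit of $x_0=0$ has diameter at most $2$, and with probability at least $3/4$ the output $x$ satisfies*
$$\|x-Tx\|\ge\frac1{16(N+1)}.$$

*Proof.* Take $n=2N+2$, and use Lemma 2.3 to realize $E$ as a subspace $C$ with $|u|\le\|u\|\le q^{-1}|u|$. Every mapping (15) is then nonexpansive for $\|\cdot\|$, and $\|u^*\|\le1$.

Parts (b) and (c) of Lemma 3.11 give the residual bound with probability at least $3/4$ for a random choice of the $\xi_l$. Hence they give it for some fixed choice. □

**Theorem 3.13.** *Let $H$ be infinite-dimensional, let $\{\theta_n\}$ be any nonincreasing sequence tending to zero, and let $0<\varepsilon\le\delta\le2^{-10}$. Suppose a possibly randomized algorithm uses at most $N$ evaluations of $S$. Suppose it returns an $(\varepsilon,\delta)$-solution with probability at least $1/2$ on every instance of (H2) and (H3) with $C=H$ and constant $f$. Then*
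$$N+1\ge\max\left\{\frac{\nu(2^{18}\delta^2)}{2^{19}\delta},\ \frac1{16\varepsilon}\right\}.\tag{17}$$

*Proof.* For the second term, take $x_0=0$, $f=0$ and $S=TP_E$, with $n=2N+2$ and $E\subset H$. Here $P_E$ is the orthogonal projection. Lemma 3.11 applies as in Theorem 3.12. We prove the bound by the first term.

*Step 1. The instance.* Put
$$b=2^9\delta\le\tfrac12,\qquad\nu=\nu(b^2),\qquad n=\lfloor\nu/b^2\rfloor.$$
Choose $E\subset H$ as in (15) and a unit vector $a\perp E$. Let $x_0=0$, $f\equiv a$, and
$$\zeta=n^{-1/2}\sum_{l>n/2}\xi_l,\qquad Sx=TP_Ex+b\langle TP_Ex,\zeta\rangle a.$$
Since $P_ES=TP_E$ and $\|\zeta\|\le1$, the mapping $S^j$ has Lipschitz constant at most $\sqrt{1+b^2}\,q^j$.

For $j<\nu$ this constant is at most $1+b^2\le1+\theta_j$. For $j\ge\nu\ge b^2n$ it is at most $e^{b^2/2-j/n}\le1$. Thus (H2) holds.

The fixed point of $S$ is $p=u^*+sa$, where
$$s=b\langle u^*,\zeta\rangle\ge b/16=32\delta.$$
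We have $\|p\|\le1$, so (H3) holds.

*Step 2. The algorithm does not see the direction $\zeta$.* Suppose $N+1\le\delta n$, so that $N+1\le n/2$. Choose the $\xi_l$ at random, and first run the algorithm with the answers $TP_Ex$.

On the event (16), these answers are orthogonal to $\zeta$ and therefore agree with the answers of $S$. Consequently, with probability at least $3/4$, the actual output $x$ satisfies
$$v:=Sx\in E_0:=\operatorname{span}\{\xi_1,\dots,\xi_{N+1}\},\qquad\|v\|\le2.$$

*Step 3. Such an output violates (12).* Suppose $\|x-v\|\le\varepsilon\le\delta$. Then $\|x-p\|\le4$. Since $\|P_{E_0}u^*\|^2\le(N+1)/(4n)\le\delta$,
$$\langle v-a,v-p\rangle=\|v\|^2-\langle v,P_{E_0}u^*\rangle+s\ge s-\delta\ge31\delta.$$
Replacing $v$ by $x$ changes this expression by at most $\delta(\|x-p\|+\|v-a\|)\le7\delta$. Hence
$$\langle x-f(x),x-p\rangle\ge24\delta>17\delta\ge\delta(1+\|x-p\|^2).$$

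For some choice of the $\xi_l$, the success probability is therefore at most $1/4$, a contradiction. We conclude that $N+1>\delta n\ge\delta\nu/(2b^2)$, which is the required bound. □

## 4. Examples

In the first two examples $H$ is infinite-dimensional, and $\kappa$ is fixed.

**Example 4.1** (polynomial decay). Let $\theta_n=n^{-s}$ with $s>0$. Then $\nu(\theta)=\lceil\theta^{-1/s}\rceil$. Apply Theorem 3.10 with $1/\alpha\le1+2/s$, together with Theorem 3.13. As $\delta\to0$, the worst-case cost of a $(\delta,\delta)$-solution lies between constant multiples of
$$\delta^{-1-2/s}\qquad\text{and}\qquad\delta^{-1-2/s}\log(1/\delta).$$
By Theorem 3.7, residual $\delta$ alone costs $\delta^{-1-o(1)}$ for every $s$.

**Example 4.2** (logarithmic decay). Let $\theta_n=1/\log(n+1)$. Then $\nu(\theta)=\lceil e^{1/\theta}-1\rceil$, and a $(\delta,\delta)$-solution costs $\exp(\Theta(\delta^{-2}))$ evaluations in the worst case.

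For each $\alpha<1$, Theorem 3.10 shows that $N$ evaluations suffice to obtain, at the same point,
$$\varepsilon=O(N^{-\alpha}),\qquad\delta=O\big((\log N)^{-1/2}\big).$$
By Theorem 3.13, the exponent of $N$ cannot exceed $1$, and the order of $\delta$ cannot be improved while $\varepsilon\le\delta$.

**Example 4.3** (the problem of Ceng and Yin). In the notation of [6], take $C=H$, $A=B_1=B_2=0$, $S_l=I$, $F=I$, $\rho=1$ and constant $f$. Their HVI becomes (1) with $\Omega=\mathrm{Fix}(S)$.

The mappings used in Theorem 3.13 satisfy $\|S^{j+1}x-S^jx\|\to0$ uniformly in $x$, because $T$ is a contraction with bounded range. They therefore meet the second condition in (2) along every sequence. So (17) applies to the class studied in [6], and no choice of inertial parameters or adaptive step sizes avoids it.

Our upper bounds do not cover the additional, possibly noncommuting, constraints allowed in [6]. Also, Lemma 3.1 gives no numerical value for $r$. The results determine growth rates in $N$, $\varepsilon$ and $\delta$, and make no claim of efficiency at moderate accuracy.
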